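\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{definition}{\indent Definition}
\newtheorem{remark}{\indent Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\He}{He}
\newcommand{\Tro}{\operatorname{Tr}_{\mathrm o}}

\begin{document}
\title{Closed-form collective quantum tomography: a short error analysis by partial traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collective tomography recovers quantum states, detectors or processes from experiments on their tensor product. Xiao \emph{et al.} gave closed-form algorithms for these tasks, and their main theorem says that the mean squared error (MSE) is $O(1/N)$ for $N$ copies. We give a short proof for the same algorithms. For states, the analysis of the normalization and correction steps reduces to one partial trace identity and the triangle inequality. The resulting bound is explicit, holds for every $N$, and is uniform over the unknown states. Detectors and processes are then handled together by one further argument. The proofs also cover the data sets on which a normalizing trace is small or zero.
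\end{abstract}

\section{Introduction}
A quantum experiment is described by a state, a process and a detector, and each must be inferred from finitely many outcomes. A fast approach is to solve a linear regression and then repair the result so that it is physical. For quantum state tomography (QST), the regression was analyzed in \cite{qi}, the repair by projection was given in \cite{smolin}, and their combination was studied in \cite{guta}. Closed-form repairs for quantum detector tomography (QDT) and quantum process tomography (QPT) appear in \cite{wang} and \cite{xiaoqpt}.

Xiao \emph{et al.} \cite{source}, following earlier work on states \cite{conf}, considered experiments on a product $S_1\otimes S_2$ of two unknown objects. Their algorithms insert a nearest Kronecker product computation \cite{vanloan} between the regression and the repair. Theorem~1 of \cite{source} gives the MSE scaling $O(1/N)$ for states, and Theorems~2 and~3 there are its counterparts for detectors and processes. Ref.~\cite{joint} analyzes the joint estimation of a state and a detector in a similar way.

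The difficulty is to pass from the error of the product to the errors of its normalized factors. Refs.~\cite{source,joint} compare individual entries or blocks and bound each intermediate estimate in mean square. These intermediate estimates contain random denominators, which can vanish.

We never take the expectation of such an estimate. Once its denominator is cleared, the error of a normalized factor is a \emph{linear} function of the error of the product. Clearing the denominator costs little, because the final estimate is physical and hence bounded. This gives the following.
\begin{enumerate}
\item[(i)] A proof of \cite[Theorem~1]{source} in a few lines, with an explicit constant.
\item[(ii)] One proof for both \cite[Theorems~2 and~3]{source}, which does not use the error analyses of \cite{wang,xiaoqpt}. The proof for processes is omitted in \cite{source}.
\item[(iii)] An extension to $n$ factors, and two examples that test the bound for states.
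\end{enumerate}

The individual tools are known. Our treatment of the regression and of the nearest product follows \cite{source,joint}. Partial traces are used to recover the factors of a separable covariance in \cite{aston}. They also appear in \cite[Remarks~4 and~5]{source}, for a different estimator that skips the Kronecker approximation. Bounding a projected estimate by the regression error, before any probability is used, is the strategy of \cite{guta}. Combining a local estimate with a global bound is the classical way to apply the delta method to moments \cite{cramer}.

Section~\ref{sec2} fixes the model. Section~\ref{sec3} recalls the algorithms and proves the theorems. Section~\ref{sec4} contains the examples, and Section~\ref{sec5} is a summary. The Appendix proves the standard matrix inequalities that we use.

Notation: $\|\cdot\|$ is the Frobenius norm of a matrix or the Euclidean norm of a vector. We write $t^*$ for the complex conjugate of $t$, $\He Y=(Y+Y^\dagger)/2$, and $H_+$ for the positive part of a Hermitian matrix $H$. The map $\Tr_i$ traces out the $i$-th unknown object, so that $\Tr_2(A\otimes B)=(\Tr B)A$. For a single detector or process, $\Tro$ traces out its first tensor factor, the output.

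\section{Problem formulation}\label{sec2}
\subsection{Preliminary knowledge}
A \emph{physical} object of dimension $d$ is a positive semidefinite matrix of one of three kinds.
\begin{itemize}
\item A state $\rho$ acts on $\mathbb C^d$ and has unit trace.
\item A process matrix $X$ acts on $\mathbb C^d\otimes\mathbb C^d$. It satisfies $\Tro X=I$ in the trace-preserving (TP) model and $\Tro X\le I$ in the non-TP model.
\item A detector $\{P_l\}_{l=1}^L$ is stored as the block diagonal matrix $P=\sum_l|l\rangle\langle l|\otimes P_l$. Completeness then reads $\Tro P=I$, as for a TP process, and $\|P\|^2=\sum_l\|P_l\|^2$.
\end{itemize}
A state has norm at most $1$. Two states are at distance at most $\sqrt2$, since their inner product is nonnegative. A detector or process has trace at most $d$, and hence norm at most $d$.

\subsection{Generalized collective QST, QDT and QPT}
The unknown is $S=S_1\otimes S_2$, where $S_1,S_2$ are physical objects of the same kind, with dimensions $d_1,d_2$. As in \cite{source}, the prefix D marks the task with distinct factors. The prefix I marks the task with $S_1=S_2=S_0$ and $d_1=d_2=d$. Processes are taken to be nonzero, since a zero factor erases all information about the other one.

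The experiment has finitely many fixed settings, each consisting of a preparation and a measurement. Loss counts as an outcome. The $j$-th setting is run independently $N_j$ times and receives at least a fixed share of the $N$ copies. Thus
\[
\sum_j\frac1{N_j}\le\frac\nu N
\]
for a constant $\nu$, with $\nu=1$ for a single setting. Let $p$ list the outcome probabilities of all settings, and let $\hat p$ list the observed frequencies.

\subsection{Weakly informational-complete scenario}
By Born's rule, the collective data obey a linear model in $S$. Its design matrix is called $\Phi$ for QST, $\Theta$ for each block in QDT, and $\mathcal B$ for QPT in \cite{source}. In QPT the responses are the output states, found by linear inversion of an informationally complete measurement \cite{xiaoqpt}.

\begin{definition}[\cite{source}]
The scenario is \emph{weakly informational-complete} when the design matrix has full column rank.
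\end{definition}

In this scenario the least squares estimate $\tilde S$ is a fixed affine function of $\hat p$, and it equals $S$ when $\hat p=p$. If $\kappa$ is the operator norm of the linear part of this function, then
\begin{equation}\label{ls}
\|\tilde S-S\|\le\kappa\|\hat p-p\|.
\end{equation}
For QST we have $\kappa\le1/\sigma_{\min}(\Phi)$, whether or not the regression imposes $\Tr\tilde S=1$.

\section{Closed-form solutions}\label{sec3}
\subsection{Algorithm design}
We restate the algorithms of \cite{source} in a common notation. Step~1 collects $\hat p$, and Step~2 computes $\tilde S$. Step~3 uses a singular value decomposition (SVD) to find a product
\[
T=A\otimes B\quad\text{minimizing}\quad\|\tilde S-A\otimes B\|.
\]
Here $A$ and $B$ range over complex matrices, block diagonal in QDT, and any minimizer may be used. Put $t=\Tr T=\Tr A\,\Tr B$. For $t\ne0$, the factors scaled to unit trace are
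\begin{equation}\label{tau}
\tau_1=\frac A{\Tr A}=\frac{\Tr_2T}t,\qquad
\tau_2=\frac B{\Tr B}=\frac{\Tr_1T}t.
\end{equation}
Step~4 turns them into physical estimates, as described below. If one of its formulas is undefined, for instance when $t=0$, the algorithm may return any physical object. Section~\ref{sec4} shows that some such convention is needed.

\subsubsection{D-QST and I-QST}
The estimate $\hat\rho_i$ is the state nearest to $\He\tau_i$, which is what the algorithm of \cite{smolin} computes. I-QST returns $\hat\rho_0=(\hat\rho_1+\hat\rho_2)/2$.

\subsubsection{QDT and QPT}
The factors are first rescaled to $Y_i=c_i\tau_i$, with $c_i$ from Table~\ref{tab}. If only the second process is TP, the indices are exchanged. In the last row, $\alpha$ is the frequency with which the input $I/d_1$ survives the first process. We count this experiment among the settings, so $\alpha$ is an entry of $\hat p$ with mean $\Tr S_1/d_1$.

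\begin{table}[ht]
\centering
\caption{Traces assigned to the two factors.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Task & $c_1$ & $c_2$\\
\hline
QDT & $d_1$ & $t/c_1$\\
D-QPT, both TP & $d_1$ & $d_2$\\
D-QPT, only the first TP & $d_1$ & $t/c_1$\\
D-QPT, neither TP & $d_1\alpha$ & $t/c_1$\\
\hline
\end{tabular}
\end{table}

I-QDT keeps $Y_0=Y_1$. I-QPT uses
\begin{equation}\label{y0}
Y_0=c_0\,\frac{A+B^\dagger}{\Tr(A+B^\dagger)},
\end{equation}
with $c_0=d$ in the TP model and $c_0=(\operatorname{Re}\Tr\tilde S)^{1/2}$ otherwise.

The repairs of \cite{wang} and \cite{xiaoqpt} are then given by one formula:
\begin{equation}\label{repair}
\begin{gathered}
G_i=(\He Y_i)_+,\qquad F_i=\Tro G_i,\\
\hat S_i=\big(I\otimes g(F_i)\big)\,G_i\,\big(I\otimes g(F_i)\big).
\end{gathered}
\end{equation}
Here $g(x)=x^{-1/2}$ for detectors and TP processes, and $g(x)=\max(1,x)^{-1/2}$ for non-TP processes. The output is physical because $\Tro\hat S_i=g(F_i)F_ig(F_i)$.

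For detectors, \eqref{repair} includes the unitary optimization of \cite{wang}, which selects the positive square root of $F_i$. The input in \cite{wang} already sums to $I$. For a general input we take $F_i$ to be the sum of the positive parts, so that the output is complete, as \cite{source} requires. For non-TP processes, \cite{xiaoqpt} also modifies $F_i$ on its kernel. This does not affect $\hat S_i$, since $G_i$ vanishes on $\mathbb C^{d_i}\otimes\ker F_i$.

\subsection{Error analysis}
Write $\eta=\|\hat p-p\|$ and $\Delta=T-S$. We begin with the main theorem.

\begin{theorem}\label{th1}
Assume weak informational completeness. Let $i\in\{1,2\}$ for D-QST and $i=0$ for I-QST. For every data set,
\begin{equation}\label{det}
\|\hat\rho_i-\rho_i\|\le7\sqrt{d_1d_2}\,\|\tilde S-S\|.
\end{equation}
Consequently,
\begin{equation}\label{mse}
\mathbb E\|\hat\rho_i-\rho_i\|^2\le\frac{49\,d_1d_2\,\kappa^2\nu}N.
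\end{equation}
\end{theorem}

\begin{IEEEproof}
\subsubsection{Error in Steps 1 and 2}
The $l$-th frequency in setting $j$ has mean $p_{jl}$ and variance at most $p_{jl}/N_j$. Summing over $l$ and $j$ gives
\begin{equation}\label{eta}
\mathbb E\,\eta^2\le\nu/N.
\end{equation}
By \eqref{ls}, it remains to prove \eqref{det}.

\subsubsection{Error in Step 3}
The true product $S$ competes in the minimization, so
\begin{equation}\label{delta}
\|\Delta\|\le\|T-\tilde S\|+\|\tilde S-S\|\le2\|\tilde S-S\|.
\end{equation}

\subsubsection{Error in Step 4}
We have $t-1=\Tr\Delta$. For $t\neq0$, \eqref{tau} gives $\Tr_2\Delta=t\tau_1-\rho_1$, and so
\begin{equation}\label{key}
t(\tau_1-\rho_1)=\Tr_2\Delta-(\Tr\Delta)\rho_1.
\end{equation}
The error $\|\hat\rho_1-\rho_1\|$ is at most $\|\tau_1-\rho_1\|$, because projections onto convex sets do not increase distances (Lemma~\ref{lem1}(a)). It is also at most $\sqrt2$. Multiply these two bounds by $|t|$ and $|1-t|$ and add them. Since $|t|+|1-t|\ge1$, we get
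\begin{equation}\label{main}
\begin{aligned}
\|\hat\rho_1-\rho_1\|&\le\|t(\tau_1-\rho_1)\|+\sqrt2\,|1-t|\\
&\le\|\Tr_2\Delta\|+(1+\sqrt2)\,|\Tr\Delta|\\
&\le(2+\sqrt2)\sqrt{d_1d_2}\,\|\Delta\|.
\end{aligned}
\end{equation}
The last line is the Cauchy--Schwarz inequality (Lemma~\ref{lem1}(b)). If $t=0$, then $|\Tr\Delta|=1$, so the second line exceeds $\sqrt2$ and still bounds the error.

Now \eqref{delta} gives \eqref{det} for $i=1$. The case $i=2$ is symmetric, and $i=0$ follows by averaging.
\end{IEEEproof}

\begin{remark}
Equations \eqref{key} and \eqref{main} replace the whole analysis of Step~4 in \cite{source}. That analysis takes more than a dozen displayed estimates, divides by a chosen entry of $\rho_2$, and invokes an eigenvalue perturbation theorem. It also takes expectations of terms involving $\|\tau_1\|$ and $1/|t|$ without bounding these quantities. Here no such bound is needed.
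\end{remark}

We turn to detectors and processes.

\begin{theorem}\label{th2}
Assume weak informational completeness. In D-QDT with detectors $\{P_l\}$ and $\{Q_k\}$, both $\mathbb E\sum_l\|\hat P_l-P_l\|^2$ and $\mathbb E\sum_k\|\hat Q_k-Q_k\|^2$ are $O(1/N)$. In I-QDT, $\mathbb E\sum_l\|\hat P_l-P_l\|^2=O(1/N)$.
\end{theorem}

\begin{theorem}\label{th3}
Assume weak informational completeness. For TP and non-TP processes, $\mathbb E\|\hat X_i-X_i\|^2=O(1/N)$, where $i\in\{1,2\}$ for D-QPT and $i=0$ for I-QPT.
\end{theorem}

\begin{IEEEproof}[Proof of Theorems \ref{th2} and \ref{th3}]
By \eqref{eta}, it suffices to prove $\|\hat S_i-S_i\|\le C\eta$ for every data set. Fix a small $\eta_0>0$. If $\eta>\eta_0$, then $\|\hat S_i-S_i\|\le2d_i\le(2d_i/\eta_0)\eta$, because both matrices are physical (with $d_0=d$). So assume $\eta\le\eta_0$.

Put $s_i=\Tr S_i>0$. The threshold $\eta_0$ and the constants in $O(\eta)$ below depend only on $\kappa$, the matrix sizes and $s_1,s_2$.

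\emph{Normalization.} By \eqref{ls} and \eqref{delta}, $T=S+O(\eta)$. Hence $t=s_1s_2+O(\eta)$, and $\operatorname{Re}t\ge s_1s_2/2$ when $\eta_0$ is small. The partial trace formulas \eqref{tau} now give
\[
\tau_i=S_i/s_i+O(\eta).
\]
Each entry of Table~\ref{tab} satisfies $c_i=s_i+O(\eta)$, because $s_i=d_i$ for detectors and TP processes and $|d_1\alpha-s_1|\le d_1\eta$. Therefore
\begin{equation}\label{yi}
Y_i=S_i+O(\eta).
\end{equation}
For I-QPT, set $a=\Tr A$, so that $A=a\tau_1$ and $B=(t/a)\tau_2$. Then \eqref{y0} becomes
\[
Y_0=c_0\,\frac{|a|^2\tau_1+t^*\tau_2^\dagger}{|a|^2+t^*}.
\]
The weights of $\tau_1$ and $\tau_2^\dagger$ in the fraction sum to one. Each has modulus at most one, since $\operatorname{Re}t>0$. Also $c_0=s_0+O(\eta)$, since $\Tr\tilde S=s_0^2+O(\eta)$. Thus \eqref{yi} holds here too, whatever the value of $a$.

\emph{Repair.} The maps $Y\mapsto\He Y$ and $H\mapsto H_+$ fix $S_i$ and are $1$-Lipschitz, the latter by Lemma~\ref{lem2}. So
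\[
G_i=S_i+O(\eta),\qquad F_i=\Tro S_i+O(\eta).
\]
In the non-TP model, $g$ is Lipschitz on $[0,\infty)$. In the other models $\Tro S_i=I$, so for small $\eta_0$ the spectrum of $F_i$ lies in $[1/2,\infty)$, where $g$ is Lipschitz. In all models $g(\Tro S_i)=I$, and Lemma~\ref{lem2} gives $g(F_i)=I+O(\eta)$. Substituting in \eqref{repair} yields $\hat S_i=S_i+O(\eta)$.
\end{IEEEproof}

\subsection{Extension to $n$-copy cases}
For $S=S_1\otimes\cdots\otimes S_n$, the algorithm of \cite{source} splits off one factor at a time. It starts from $B_0=\tilde S$ and takes a product $A_k\otimes B_k$ nearest to $B_{k-1}$, for $1\le k<n$. Put $T_0=\tilde S$ and $T_k=A_1\otimes\cdots\otimes A_k\otimes B_k$.

Let $U=A_1\otimes\cdots\otimes A_{k-1}$, with $U=1$ for $k=1$. The subspace of matrices $U\otimes Z$ contains $T_{k-1}$. The orthogonal projection of $S$ onto it is $S'=\lambda U\otimes S_k\otimes\cdots\otimes S_n$ for some scalar $\lambda$. By the optimality of $A_k\otimes B_k$,
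\[
\|T_k-T_{k-1}\|\le\|S'-T_{k-1}\|\le\|S-T_{k-1}\|.
\]
Each split therefore at most doubles the error, and $T=T_{n-1}$ satisfies $\|T-S\|\le2^{n-1}\|\tilde S-S\|$.

For states, \eqref{key} and \eqref{main} apply with $\Tr_2$ replaced by the trace over all factors except the $i$-th. Hence
\[
\mathbb E\|\hat\rho_i-\rho_i\|^2\le\frac{4^{n+1}d_1\cdots d_n\,\kappa^2\nu}N,
\]
and the average used in I-QST obeys the same bound. For detectors and TP processes, with each factor scaled to its known trace, the preceding proof likewise gives $O(1/N)$.

\section{Illustrative examples}\label{sec4}
\subsection{A vanishing normalization}
Let $\rho_1=\rho_2=I/2$. Measure the two qubits in each of the nine pairs of Pauli bases $N/9$ times, where $18$ divides $N$. With positive probability, every setting gives $(+,+)$ in half of its runs and $(-,-)$ in the rest. These frequencies are fitted exactly by
\[
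\tilde S=\tfrac14(I\otimes I+H\otimes H),\qquad H=\sigma_x+\sigma_y+\sigma_z.
\]
Since $H$ is orthogonal to $I$ and $\|H\|>\|I\|$, the SVD returns $T=\frac14H\otimes H$. Both factors are traceless. Thus the normalized factors are undefined with positive probability for arbitrarily large $N$. Theorem~\ref{th1} covers this event.

\subsection{The dimension factor}
Let $\rho_1$ be pure, $\rho_2=I/d_2$, and $\tilde S=(\rho_1+hI)\otimes\rho_2$ with $h>0$. Then $T=\tilde S$ and $\hat\rho_1=(\rho_1+hI)/(1+hd_1)$, so
\[
\frac{\|\hat\rho_1-\rho_1\|}{\|\tilde S-S\|}=\frac{\sqrt{(d_1-1)d_2}}{1+hd_1}.
\]
Let $h\to0$. As a bound for arbitrary input matrices $\tilde S$, \eqref{det} therefore has the right dependence on the dimensions.

\section{Conclusion}\label{sec5}
The $O(1/N)$ scaling of closed-form collective tomography rests on three facts. The nearest product at most doubles the regression error, its normalized factors are ratios of partial traces to the full trace, and physical estimates are bounded. Together they bound the final error by a constant times the error in the frequencies, on every data set. The only probabilistic input is the variance of a frequency.

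\appendices
\section{Two standard lemmas}
\begin{lemma}\label{lem1}
(a) If $\hat\rho$ is the state nearest to $\He\tau$, then $\|\hat\rho-\rho\|\le\|\tau-\rho\|$ for every state $\rho$.

(b) Tracing out a factor of dimension $m$ increases the norm by a factor of at most $\sqrt m$. This includes the full trace of an $m\times m$ matrix.
\end{lemma}
\begin{IEEEproof}
(a) Put $\mu=\He\tau$. The segment from $\hat\rho$ to $\rho$ consists of states, so minimality gives $\Tr[(\mu-\hat\rho)(\rho-\hat\rho)]\le0$. Expanding $\|\mu-\rho\|^2$ about $\hat\rho$ gives $\|\hat\rho-\rho\|\le\|\mu-\rho\|$. Finally, $\|\mu-\rho\|=\|\He(\tau-\rho)\|\le\|\tau-\rho\|$.

(b) Each entry of the partial trace is a sum of $m$ entries of the matrix, and no entry is used twice. Apply the Cauchy--Schwarz inequality to each sum.
\end{IEEEproof}

\begin{lemma}[see \cite{kittaneh}]\label{lem2}
Let $H,K$ be Hermitian, and let the real function $f$ be $\ell$-Lipschitz on a set containing their spectra. Then $\|f(H)-f(K)\|\le\ell\|H-K\|$.
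\end{lemma}
\begin{IEEEproof}
Take orthonormal eigenbases with $Hu_j=\lambda_ju_j$ and $Kv_k=\mu_kv_k$. Then
\begin{align*}
|u_j^\dagger(f(H)-f(K))v_k|&=|f(\lambda_j)-f(\mu_k)|\,|u_j^\dagger v_k|\\
&\le\ell\,|u_j^\dagger(H-K)v_k|.
\end{align*}
Square and sum over $j$ and $k$.
\end{IEEEproof}

\end{document}
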